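# Connectivity of spatial clusters in random Delaunay graphs: A sharp boundary smoothness threshold at 1/9

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods that cluster spatial-temporal data by cutting a neighborhood graph return connected groups, so their consistency requires the true clusters to be connected in that graph. We determine when this requirement holds for the Delaunay triangulation. The $n$ locations are drawn independently from a density bounded above and below on a square, and the clusters come from fixed regions with Lipschitz boundaries inside the square. We prove that all clusters are connected with probability tending to one if and only if an explicit curvature integral vanishes at small scales. For boundaries with $\alpha$-Hölder tangents, this is guaranteed exactly when $\alpha>1/9$. For each $0<\alpha<1/9$, we construct two regions whose locations split into order $n^{(1-9\alpha)/(2-2\alpha)}$ pieces, however long the time series are. We also show that every rule for building a noncrossing graph from the locations fails, with nonvanishing probability, for some polygonal region. In contrast, a local modification of the Delaunay triangulation works for every $\alpha>0$.

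**KEYWORDS**

Delaunay triangulation, fusion penalty, Menger curvature, minimum spanning tree, spatial cluster detection

## 1 | INTRODUCTION

Dividing a monitoring network into homogeneous regions is a basic step in environmental data analysis. A common strategy joins nearby locations in a graph, extracts a spanning tree, and removes some of its edges (Assunção et al., 2006; Li & Sang, 2019; Zhang et al., 2024). The Scanner method of Wang and Zhang (2024) applies this strategy to trajectories

$$y(\mathbf s_i,t_l)=g^{(k)}(t_l)+\epsilon(\mathbf s_i,t_l),\qquad \mathbf s_i\in\mathcal C_k,\quad l=1,\dots,T, \tag{1}$$

where the clusters $\mathcal C_1,\dots,\mathcal C_K$ have distinct mean curves. They obtain cluster recovery for fixed $n$ under their Condition (C5), which asks each cluster to induce a connected subgraph. Their simulations use uniform locations and the Delaunay triangulation.

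In regionalization, the primitive object is a map of regions, and the stations are a sample from that map. A connected region need not give a connected set of stations. Any extension of the recovery theorem to growing random networks must therefore answer a geometric question: for which maps does (C5) hold?

Earlier work leaves this question open. Li and Sang (2019) noted that a tree based on distances can break a cluster. Zhang et al. (2024) addressed this with data-dependent weights, while assuming connectivity in the underlying graph. Bhattacharyya and Sang (2026) build trees on a mesh of blocks. The greedy routing property of Delaunay graphs (Bose & Morin, 2004) gives connectivity for dense samples when a disc of fixed radius rolls along the inside of the boundary, as it does for $C^{1,1}$ boundaries. Similar conditions underlie topological guarantees in surface reconstruction (Amenta & Bern, 1999). For rougher sets, the literature on Voronoi approximation treats volume, surface area, face counts and Hausdorff distance (Lachièze-Rey & Vega, 2017; Thäle & Yukich, 2016). Our question is whether that approximation is connected, and we know of no earlier characterization of this property.

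We give a necessary and sufficient condition for every map whose boundaries are Lipschitz and lie inside the sampling window. It lowers the sufficient smoothness from $C^{1,1}$ to $C^{1,\alpha}$ with $\alpha>1/9$, and shows that $1/9$ cannot be improved. The obstruction comes from small, nearly flat triangles, whose occurrence in random Delaunay triangulations was studied by Bern et al. (1991). We then examine how much can be gained by changing the graph.

Section 2 introduces the curvature integral and two alternative graphs. Section 3 states the results, and Section 4 concludes. All proofs are in the Supporting Information at the end.

## 2 | METHODOLOGY

### 2.1 | Regions and fragments

Let $Q=(0,1)^2$, and call $\mathbf s_1,\dots,\mathbf s_n\in Q$ the *sites*. Given disjoint regions $\Omega_1,\dots,\Omega_K$, let $\mathcal C_k$ be the set of sites in $\Omega_k$. For a graph $\mathcal G$ on the sites, define the number of extra fragments by

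$$F_n(\mathcal G)=\sum_{k=1}^K\big(\text{number of components of }\mathcal G[\mathcal C_k]-1\big)_+ .$$

Condition (C5) says that $F_n(\mathcal G)=0$. We write $F_n$ when $\mathcal G$ is the Delaunay graph.

An estimated partition *respects* $\mathcal G$ if each of its groups is connected in $\mathcal G$. Both the tree and the graph versions of Scanner have this property when their clusters are the components left after deleting the unfused edges.

### 2.2 | The curvature integral

For three points, let $A$ be the area of their triangle and $R$ its circumradius, with $R=\infty$ for collinear points. Put $\Gamma_k=\partial\Omega_k$ and

$$W(\rho)=\sum_{k=1}^K\iiint_{\Gamma_k^3}\frac{A^2}{R}\,\mathbf 1\{R\le\rho\},\qquad \mathcal E(\rho)=\frac{W(\rho)}{\rho^6}, \tag{2}$$

where each integral is with respect to arc length. The quantity $1/R$ is the Menger curvature, whose integrals are a classical tool in the study of rectifiability (Léger, 1999). The dimensionless version $\mathcal E(\rho)$ measures how much of the boundary bends more sharply than a circle of radius $\rho$.

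### 2.3 | Two alternative graphs

The first alternative, $\mathcal G^*$, is a triangulation that removes nearly straight angles.

**Algorithm 1. The repaired triangulation**

Set $r=n^{-1/2}\log n$, $\lambda=r\log^2n$ and $\theta=(\log n)^{-28}$. Call three sites *flat* if their triangle has diameter at most $\lambda$ and an angle of at least $\pi-\theta$.

1. Mark every site that belongs to a flat triple and is farther than $20r$ from $\partial Q$.
2. Link marked sites at distance at most $20r$. Call the resulting components *batches*.
3. For each batch, choose an angle $\psi$ such that no direction from a member to another site within distance $4r$ is within $\theta$ of $\psi+(\pi/3)\mathbb Z$. Require also that no line through two sites has a direction in $\psi+(\pi/3)\mathbb Z$.
4. At each member $v$, form the three cones of directions $\psi+2\pi j/3+[0,\pi/3]$, $j=0,1,2$. In each cone, join $v$ to the other site with the smallest projection on the bisector.
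5. Insert these edges into the Delaunay triangulation, delete the Delaunay edges that they cross, and complete to a triangulation.

If a step cannot be carried out, return the Delaunay triangulation.

*Remark 1.* Step 4 borrows edges from the half-$\Theta_6$ graph (Bonichon et al., 2010; Chew, 1989). The idea of inserting edges to reduce large angles appears in Edelsbrunner et al. (1992).

The second alternative, $\mathcal G^{(\nu)}$, allows crossings. Divide the directions at each site into $\nu$ equal sectors, and add to the Delaunay graph an edge to the nearest site in each nonempty sector, as in Yao (1982). This graph has at most $(\nu+3)n$ edges.

## 3 | THEORETICAL PROPERTIES

The letters $c,C$ denote positive constants that may depend on the map and the density, but not on $n$. We write $a\asymp b$ when $cb\le a\le Cb$. We use two conditions.

**(A1)** The sites are independent, with a common density on $Q$ that lies between two positive constants.

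**(A2)** The sets $\Omega_1,\dots,\Omega_K$, $K\ge2$, are fixed, nonempty, disjoint, connected and open, and their closures cover $\mathbb R^2$. Each $\Gamma_k$ is a compact subset of $Q$. For some $L\ge1$, near every point of $\Gamma_k$ there are orthonormal coordinates in which $\Omega_k=\{y<\varphi(x)\}$ with $\varphi$ $L$-Lipschitz.

A family satisfying (A2) is called a *map*. One of its regions contains the exterior of $Q$. The map is $C^{1,\alpha}$ if the functions $\varphi$ can be chosen with $\alpha$-Hölder derivatives. Condition (A2) permits *corners*, where $\varphi$ has unequal one-sided derivatives. It also permits *junctions*, which are points on three of the $\Gamma_k$.

We begin with the elementary link between fragments and estimation. Its second part is the observation behind the adaptive tree of Zhang et al. (2024).

**Lemma 1.** *Let $\mathcal G$ be connected and all clusters nonempty.*

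1. *A partition that respects $\mathcal G$ and never mixes two clusters has at least $K+F_n(\mathcal G)$ groups.*
2. *If every within-cluster edge is lighter than every between-cluster edge, a minimum spanning tree has exactly $K-1+F_n(\mathcal G)$ between-cluster edges.*

Our main result controls $F_n$ from both sides through (2).

**Theorem 1.** *Suppose (A1) and (A2) hold, and let $\rho_n=n^{-1/2}$. For all large $n$,*

$$E F_n\le C\int_0^\infty\mathcal E(t\rho_n)\,t^7e^{-ct^2}\,dt+Ce^{-cn}, \tag{3}$$

$$P\{F_n>c\,\mathcal E(\rho_n)\}\ge\frac{\mathcal E(\rho_n)}{C+\mathcal E(\rho_n)}-Ce^{-cn}. \tag{4}$$

*Consequently, $P(F_n=0)\to1$ if and only if $\mathcal E(\rho)\to0$ as $\rho\to0$.*

Evaluating the integral on Hölder classes gives the threshold and the exact rate.

**Theorem 2.** *Suppose (A1) holds. Let $0<\alpha<1$ and*

$$\beta=\frac{1-9\alpha}{2(1-\alpha)}.$$

1. *Every $C^{1,\alpha}$ map satisfies $EF_n\le Cn^\beta$. In particular, $P(F_n=0)\to1$ when $\alpha>1/9$.*
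2. *There is a $C^{1,\alpha}$ map with $K=2$ for which $EF_n\asymp n^\beta$ and $P(F_n>0)\asymp\min(1,n^\beta)$. If $\alpha<1/9$, this map satisfies $P(F_n>cn^\beta)\to1$.*

The example does not depend on $n$. At $\alpha=1/9$, its failure probability stays bounded away from zero.

The exponent has a simple informal explanation. An arc of length $\vartheta\rho_n$ that turns through an angle $\vartheta$ can cut off a site when three sites fall in a box of size $\vartheta\rho_n\times\vartheta^2\rho_n$. This has probability of order $\vartheta^9$. A $C^{1,\alpha}$ curve can contain of order $\vartheta^{-1/\alpha}$ such arcs, and the two factors balance at $\alpha=1/9$.

Theorem 1 also decides cases outside the Hölder scale.

**Corollary 1.** *Suppose (A1) and (A2) hold.*

1. *If the map has a corner or a junction, then $\liminf_nP(F_n>0)>0$.*
2. *If the local functions $\varphi$ have continuous derivatives of finite $p$-variation for some $p<9$, then $P(F_n=0)\to1$.*

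**Corollary 2.** *Consider model (1) under (A1) and (A2), with any record lengths, error distributions and tuning parameters.*

1. *For the map in Theorem 2(2) with $\alpha<1/9$, every estimator that respects the Delaunay graph recovers the true partition with probability tending to zero. For that map with $\alpha=1/9$, and for any map with a corner or junction, the probability is bounded away from one for large $n$.*
2. *Suppose $\mathcal E(\rho)\to0$ and the Delaunay edge weights are ordered as in Lemma 1(2) with probability tending to one. Then, with probability tending to one, deleting $K-1$ edges of the minimum spanning tree gives the true partition.*

We next ask whether a different graph can help. A graph is *noncrossing* if its edges, drawn as straight segments, meet only at endpoints. No such graph built from the locations handles all polygons.

**Theorem 3.** *Suppose (A1) holds. For each $n$, let $\mathcal G_n$ be a noncrossing graph that is a measurable function of the sites alone. Every convex polygon of diameter less than $1/3$ has a congruent copy $\Omega_1$ inside $Q$ such that, with $\Omega_2$ its exterior,*

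$$\limsup_{n\to\infty}P\{F_n(\mathcal G_n)>0\}>0.$$

The threshold $1/9$, on the other hand, can be removed without crossings.

**Theorem 4.** *Suppose (A1) and (A2) hold.*

1. *If the map is $C^{1,\alpha}$ for some $\alpha>0$, then $P\{F_n(\mathcal G^*)=0\}\to1$.*
2. *If $\nu>2\pi/\arctan(1/L)$ is fixed, then $P\{F_n(\mathcal G^{(\nu)})>0\}\le Ce^{-cn}$.*

**TABLE 1** Does (C5) hold with probability tending to one for every map in the class?

| Boundaries | Delaunay | Best noncrossing rule | $\mathcal G^{(\nu)}$, $\nu$ as in Theorem 4 |
|---|---|---|---|
| $C^{1,\alpha}$, $\alpha>1/9$ | Yes | Yes | Yes |
| $C^{1,\alpha}$, $0<\alpha\le1/9$ | No | Yes | Yes |
| $L$-Lipschitz | No | No | Yes |

## 4 | CONCLUSION

For random sites and Lipschitz boundaries inside the window, the connectivity assumption behind Scanner holds asymptotically on the Delaunay graph exactly when $\mathcal E(\rho)\to0$. This does not contradict Wang and Zhang (2024), who assume connectivity and keep $n$ fixed. It identifies the maps for which the Delaunay graph itself prevents an extension to growing $n$. Adding sector edges removes the obstruction, and the tree passed to the fusion penalty still has $n-1$ edges.

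The results are asymptotic, and we have not estimated the constants. They concern exact recovery, and they do not rule out procedures that later merge nonadjacent groups. Boundaries that reach the edge of the window, and locations in higher dimensions, are not covered.

## SUPPORTING INFORMATION

### S1 | Preliminaries and proof of Lemma 1

*Proof of Lemma 1.* The clusters have $K+F_n(\mathcal G)$ components in total. A connected group inside one cluster lies in one component, which gives part 1. In part 2, Kruskal's algorithm first spans each component and then joins the components with $K+F_n(\mathcal G)-1$ edges. ∎

A *chart* for $\Omega_k$ is an open rectangle in $Q$ in which $\Omega_k=\{y<\varphi(x)\}$ and the graph of $\varphi$ stays between the top and bottom sides. By compactness, we can fix finitely many charts and $r_0>0$ so that each disc $B(z,r_0)$, $z\in\Gamma_k$, lies in a chart for $\Omega_k$. We drop the index $k$ when discussing one region.

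Almost surely, no site is on a boundary, no three sites are collinear, no four are cocircular, and no two have the same abscissa in a chart. We assume this throughout, and we take $n$ large.

For $x_1<x_2<x_3$ in a chart, put $a=x_2-x_1$, $b=x_3-x_2$ and $\ell=a+b$. Let $\sigma_1,\sigma_2$ be the slopes of the two successive chords of $\varphi$. The height of the middle graph point above the outer chord is

$$H=\varphi(x_2)-\frac{b\varphi(x_1)+a\varphi(x_3)}{\ell}=\frac{ab}{\ell}(\sigma_1-\sigma_2),\qquad |H|\le\frac{2Lab}{\ell}. \tag{S1}$$

The triangle has area $A=|H|\ell/2$, and $R$ is the product of its sides divided by $4A$. Hence

$$\frac{ab}{2|H|}\le R\le\frac{Cab}{|H|},\qquad \frac{A^2}{R}\asymp\frac{|H|^3\ell^2}{ab}. \tag{S2}$$

Arc length is comparable to $dx$, and a triple with $R\le\rho$ has diameter at most $2\rho$. For small $\rho$, we can therefore estimate $W(\rho)$ chart by chart. Also $W(\infty)<\infty$, because $A^2/R$ is at most the cube of the triangle's diameter.

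Let $D(\eta)$ be the event that every point of $\overline Q$ is at distance less than $\eta$ from a site. Dividing $Q$ into small squares gives

$$P\{D(\eta)^c\}\le C\eta^{-2}e^{-cn\eta^2},\qquad 0<\eta<1. \tag{S3}$$

Write $\Omega^\delta=\{z\in\Omega\cap\overline Q:\operatorname{dist}(z,\Gamma)\ge\delta\}$.

**Lemma S1.**

1. *On $D(\eta)$, a point $z\in Q$ farther than $\eta$ from $\partial Q$ is interior to the convex hull of the sites. Every Delaunay triangle containing $z$ has circumradius less than $\eta$.*
2. *For each $\delta>0$ there is $\delta'\in(0,\delta)$ such that, on $D(\delta')$, any two sites in $\Omega^\delta$ are joined by a Delaunay path with vertices in $\Omega^{\delta'}$.*

*Proof.* If part 1 failed, some open disc of radius $\eta$ would be free of sites and have $z$ in its closure. Its center would lie in $Q$, contradicting $D(\eta)$.

For part 2, $\Omega$ either lies in $Q$ or contains $\mathbb R^2\setminus Q$. Projecting paths onto $\overline Q$ shows that $\Omega\cap\overline Q$ is path connected. Cover the compact set $\Omega^\delta$ by finitely many discs of radius $\delta/2$ centered in it, and join their centers by paths. This gives $\delta'$ such that any two points of $\Omega^\delta$ are joined by a path in $\Omega^{2\delta'}$. On $D(\delta')$, the Voronoi cells meeting this path have their sites in $\Omega^{\delta'}$. Cells that intersect have Delaunay-adjacent sites, so these sites form a connected subgraph. ∎

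Fix $\delta$ so that $10L\delta<r_0$ and every $\Omega_k^{2\delta}$ is nonempty. Fix $\eta>0$ with $\eta\le\delta'/2$ for every region. On $D(\eta)$, each $\Omega_k^\delta$ contains sites, and they all lie in one component of $\mathcal C_k$. We call it the *main component*.

Finally, a *trap* in a chart is a triple

$$u=(x_1,\varphi(x_1)+e_1),\qquad v=(x_2,\varphi(x_2)-e_2),\qquad w=(x_3,\varphi(x_3)+e_3)$$

with $x_1<x_2<x_3$, all $e_i>0$, and $v$ above the segment $uw$. The last requirement reads

$$h:=H-e_2-\frac{be_1+ae_3}{\ell}>0.$$

For fixed abscissas, the admissible $(e_1,e_2,e_3)$ form a simplex of volume

$$\frac{H_+^3\ell^2}{6ab}. \tag{S4}$$

The part with $h>H/2$ has one eighth of this volume.

### S2 | Proof of Theorem 1

**Step 1: A site outside the main component lies in a trap.** Work on $D(\eta)$. Let $v\in\Omega$ be a site whose component $\mathcal K$ is not the main one. Then $v$ is within $\delta$ of some $z_0\in\Gamma$. Use a chart containing $B(z_0,r_0)$, and set $z=v-(0,3L\delta)$.

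The Lipschitz bound gives $B(z,2\delta)\subset\Omega$. By Lemma S1, the segment $vz$ is covered by Delaunay triangles of diameter less than $\delta$, all within the chart. Those containing $z$ have all their vertices in the main component.

Let $U$ be the union of the closed Delaunay triangles that have a vertex in $\mathcal K$. Then $v$ is interior to $U$ and $z\notin U$. Let $p$ be the lowest point of $vz$ in $U$. It belongs both to a triangle with a vertex in $\mathcal K$ and to a triangle without one. It is not a site, so it is interior to their common edge $uw$.

The sites $u,w$ are adjacent to $\mathcal K$ but do not belong to it. They therefore lie outside $\Omega$. After ordering them by abscissa, $(u,v,w)$ is a trap with $h=|v-p|$.

**Step 2: The trap has a large empty sector.** The edge $uw$ is a chord of an open disc that is free of sites, with center $o$ and radius $s<\eta$. Since $|v-o|\ge s$, we have $s-|p-o|\le h$. The intersecting chords theorem gives

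$$ab\le|p-u|\,|p-w|=s^2-|p-o|^2\le2sh\le2sH.$$

Thus $s\ge s_*:=ab/(2H)\ge cR$, where $R$ refers to the three graph points in (S2).

The disc contains an open sector at $u$ of radius $s_*$ and angle $2\pi/3$. It therefore contains one of six fixed sectors at $u$ of radius $s_*$ and angle $\pi/3$. These sectors lie in $Q$. Given $u,v,w$, the probability that one of them contains none of the other sites is at most $6e^{-cnR^2}$.

Now $F_n$ is at most the number of sites outside the main components. Summing over triples and charts, and using (S2) and (S4), we obtain

$$E[F_n\mathbf 1_{D(\eta)}]\le Cn^3\sum_k\iiint_{\Gamma_k^3}\frac{A^2}{R}e^{-cnR^2}=Cn^3\int_0^\infty W(\rho)\,2cn\rho\,e^{-cn\rho^2}d\rho .$$

Substitute $\rho=t\rho_n$. Together with $F_n\le n$ and (S3), this proves (3).

**Step 3: Four sites suffice to isolate one.** Write $\rho=\rho_n$. We may assume $W(\rho)>0$. Since there are finitely many charts, we can choose one chart and one sign of $H$ such that

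$$\int_S\frac{|H|^3\ell^2}{ab}\,dx_1dx_2dx_3\ge cW(\rho). \tag{S5}$$

Here $S$ consists of the triples with that sign, with $R\le\rho$, and with graph points at distance at least $r_0/2$ from the edge of the chart. If the sign is negative, reverse the $y$-axis. This exchanges the two sides of $\Gamma$, which play symmetric roles below.

Take a trap over $S$ with $h>H/2$. By (S1),

$$e_1\le La,\qquad e_3\le Lb,\qquad e_2\le L\min(a,b)\le L\rho.$$

So the slopes of $uv$ and $vw$ are at most $3L$ in absolute value, and the first exceeds the second. Add a fourth point

$$q\in v+[-\rho/3,\rho/3]\times[2L\rho,3L\rho].$$

It lies above the graph of $\varphi$ and above both lines $uv$ and $vw$. Hence $q-v$ is a positive combination of $v-u$ and $v-w$, and $v$ is interior to the triangle $uwq$.

The circumradius of $uvw$ is at most $Cab/h\le CR\le C\rho$. The line $vq$ is vertical or has absolute slope at least $6L$. The triangles $uvq$ and $vwq$ therefore have angles at $v$ with sine at least $c$, and their circumradii are also at most $C\rho$. Fix $C_0$ so that all three closed circumdiscs lie in $B(v,C_0\rho)$.

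Call a site $v$ *enclosed* if $B(v,2C_0\rho)$ contains exactly four sites and they form such a configuration $u,v,w,q$. Four points with one interior point have only one triangulation, which is their Delaunay triangulation. No other site is in the circumdiscs, so the three triangles are Delaunay for the whole sample.

These triangles surround $v$. Its only neighbors are thus $u,w,q$, all on the other side of $\Gamma$, and $v$ is a one-point component of its cluster. It is within $L\rho$ of the boundary of its own region, so it is not a main component. If $N$ counts enclosed sites, then $F_n\ge N$ on $D(\eta)$.

**Step 4: Moments of $N$.** The disc $B(v,2C_0\rho)$ has probability $\tau(v)\le C/n$. By (S4) and (S5),

$$\mu:=EN\ge cn^4\,W(\rho)\,\rho^2\,(1-C/n)^{n-4}\ge c\,\mathcal E(\rho).$$

Two enclosed sites are at least $2C_0\rho$ apart. Otherwise they would share the same four points, only one of which is interior. By packing, at most $25$ enclosed sites lie within $4C_0\rho$ of a given one.

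Let $\kappa(v)$ be the probability that three sampled points complete a configuration at $v$ in some order. Given $\mathbf s_1=v$, this site is enclosed with probability

$$\binom{n-1}{3}\kappa(v)\{1-\tau(v)\}^{n-4}.$$

Given $\mathbf s_1=v$ and $\mathbf s_2=v'$ with $|v-v'|\ge4C_0\rho$, both are enclosed with probability

$$\binom{n-2}{3}\binom{n-5}{3}\kappa(v)\kappa(v')\{1-\tau(v)-\tau(v')\}^{n-8}.$$

This is at most $1+C/n$ times the product of the two single-site expressions. Hence $EN^2\le25\mu+(1+C/n)\mu^2$. As $\mu\le n$, we get $\operatorname{Var}N\le C\mu$. Cantelli's inequality gives $P(N>\mu/2)\ge\mu/(4C+\mu)$, which proves (4).

**Step 5: The equivalence.** If $\mathcal E(\rho)\to0$, then $\mathcal E$ is bounded on $(0,\infty)$. Dominated convergence in (3) gives $EF_n\to0$. Conversely, if $P(F_n>0)\to0$, then (4) gives $\mathcal E(\rho_n)\to0$. Since $W$ is nondecreasing and $\rho_n/\rho_{n+1}\to1$, it follows that $\mathcal E(\rho)\to0$. ∎

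### S3 | Proof of Theorem 2

*Part 1.* For a $C^{1,\alpha}$ map, $|\sigma_1-\sigma_2|\le C\ell^\alpha$. By (S1) and (S2),

$$R\ge c\ell^{1-\alpha},\qquad A^2/R\le C\ell^{3+3\alpha}.$$

Thus $R\le\rho$ forces $\ell\le t:=C\rho^{1/(1-\alpha)}$, and such triples have measure at most $Ct^2$. Therefore

$$W(\rho)\le C\rho^{(5+3\alpha)/(1-\alpha)}=C\rho^{6-2\beta}.$$

This extends from small $\rho$ to all $\rho$ because $W$ is bounded. Substitution in (3) proves part 1.

*Part 2.* Take the Weierstrass-type function

$$\varphi(x)=\sum_{j\ge0}2^{-j(1+\alpha)}\cos(2\pi2^jx).$$

It is $C^{1,\alpha}$, since

$$|\varphi'(x)-\varphi'(x')|\le C\sum_j2^{-j\alpha}\min(1,2^j|x-x'|)\le C|x-x'|^\alpha.$$

Let $\Omega_1,\Omega_2$ be the two sides of a simple closed $C^{1,\alpha}$ curve in $Q$ that contains a scaled copy of the graph over $[-1,2]$. The scaling affects only constants.

Let $t=2^{-j}$ and $a,b\in[t/4,t/2]$. Write $H(x)$ for (S1) at $(x-a,x,x+b)$. By orthogonality,

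$$\int_0^1H(x)\cos(2\pi x/t)\,dx=\frac{t^{1+\alpha}}2\left\{1-\frac{b\cos(2\pi a/t)+a\cos(2\pi b/t)}{a+b}\right\}\ge\frac{t^{1+\alpha}}2,$$

because both cosines in the braces are nonpositive. Since $|H|\le Ct^{1+\alpha}$, we have $|H(x)|\ge t^{1+\alpha}/4$ on a set of $x$ of measure at least $c$.

On this set, (S2) gives $R\le Ct^{1-\alpha}$ and $A^2/R\ge ct^{3+3\alpha}$. Integrating over $x,a,b$ yields $W(Ct^{1-\alpha})\ge ct^{5+3\alpha}$. By monotonicity, $W(\rho)\ge c\rho^{6-2\beta}$ for all small $\rho$. Hence $\mathcal E(\rho_n)\asymp n^\beta$. The claims follow from part 1, inequality (4), and the fact that $F_n$ is an integer. ∎

### S4 | Proofs of the corollaries

*Corollary 1(1).* Center at the given point the chart of the corner, or the charts of three regions at the junction. We claim that there is $\varepsilon>0$ such that, for every small $t$, one of these charts has a triple $(-t,x,t)$ with $|H|\ge\varepsilon t$.

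At a corner, take $x=0$. At a junction, failure of the claim would give a sequence $t\to0$ along which all three graphs are within $o(t)$ of lines through the center. Each of three disjoint regions would then fill a fraction $1/2+o(1)$ of the disc of radius $t$, which is impossible.

By (S1), this triple has $\min(a,b)\ge\varepsilon t/(2L)$. The function $H$ is $2L$-Lipschitz in each abscissa. Moving each abscissa by at most $\varepsilon t/(12L)$ therefore preserves their order and leaves $|H|\ge\varepsilon t/2$. On this set of measure $ct^3$, we have $R\le Ct$ and $A^2/R\ge ct^3$. Thus $W(Ct)\ge ct^6$ and $\liminf_{\rho\to0}\mathcal E(\rho)>0$. Apply (4).

*Corollary 1(2).* We may assume $3\le p<9$. Let $\omega$ be a common modulus of continuity of the $\varphi'$. For dyadic $t$, a triple with $t/2<\ell\le t$ lies in an interval $[it,(i+2)t]$. Let $\vartheta_i$ be the oscillation of $\varphi'$ on the part of this interval in the chart. Then $\sum_i\vartheta_i^p\le C$.

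By (S1) and (S2), $R\le\rho$ requires $t\le4\rho\vartheta_i$ and $t\le4\rho\,\omega(2\rho)$. The contribution of such an interval to $\mathcal E(\rho)$ is at most

$$C\vartheta_i^3(t/\rho)^6\le C\vartheta_i^p(t/\rho)^{9-p}.$$

Summing over $i$ and dyadic $t$ gives $\mathcal E(\rho)\le C\omega(2\rho)^{9-p}\to0$. Apply Theorem 1.

*Corollary 2.* Exact recovery by a partition that respects the graph requires $F_n=0$. Part 1 follows from Theorem 2 and Corollary 1. Part 2 follows from Theorem 1 and Lemma 1(2). ∎

### S5 | Proof of Theorem 3

**Lemma S2.** *Fix $\vartheta\in(0,\pi/6)$ and an integer $m>\pi/\vartheta$. Let $z_1,\dots,z_m$ be equally spaced on the unit circle. The following holds for all sufficiently small $\varepsilon>0$. Suppose $B(0,2)$ contains exactly $m$ sites $v_1,\dots,v_m$, with $|v_j-z_j|<\varepsilon$. Then, in any noncrossing graph, some $v_j$ has no edge whose direction is within $\pi/2-\vartheta$ of $-z_j$.*

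*Proof.* First draw from each $z_j$ a chord in such a direction. Every chord subtends a minor arc of length at least $2\vartheta>2\pi/m$. The minor arc of a shortest chord therefore has some $z_i$ in its interior. The chord from $z_i$ must end outside the closed arc, since otherwise it would be shorter. These two chords cross transversally inside the circle.

Now suppose the lemma fails along a sequence $\varepsilon\to0$. Choose an edge in such a direction at each $v_j$, and pass to a subsequence along which the directions converge. Each edge ends at another $v_i$ or outside $B(0,2)$, so its limit contains a full chord of the kind just considered. Two limiting chords cross transversally. The corresponding edges then cross for small $\varepsilon$, a contradiction. ∎

Choose a vertex of the polygon, and write its interior angle as $\pi-6\vartheta$. Independently of the sites, place this vertex at a uniform point $Z\in[1/3,2/3]^2$ and rotate the polygon uniformly. Call the result $\Omega_1$.

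Pack at least $cn$ disjoint discs of radius $2\rho_n$ into $[1/3,2/3]^2$. Call a disc *good* if its sites, after translation and division by $\rho_n$, are arranged as in Lemma S2, with a fixed small $\varepsilon$. By (A1), each disc is good with probability at least $c$.

A good disc supplies a site $v$ and a direction $e$ such that no edge from $v$ is within $\pi/2-\vartheta$ of $e$. Every other site is at distance at least $c_0\rho_n$ from $v$, for a constant $0<c_0\le1/2$. Consider the placements for which

- the inward bisector at $Z$ is within $\vartheta$ of $e$;
- $v\in\Omega_1$ and $|v-Z|\le c_0\rho_n\sin\vartheta$.

They have probability at least $c\rho_n^2$. They are disjoint for different good discs, because $Z$ lies in the disc.

For such a placement, let $v'\in\Omega_1$ be another site. By convexity, $v'-Z$ is within $\pi/2-3\vartheta$ of the bisector. The directions of $v'-Z$ and $v'-v$ differ by at most $\vartheta$. So $v'-v$ is within $\pi/2-\vartheta$ of $e$, and $vv'$ is not an edge. Hence $v$ is isolated in its cluster.

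The polygon contains at least two sites except with exponentially small probability. The average of $P\{F_n(\mathcal G_n)>0\}$ over placements is therefore at least $cn\rho_n^2-o(1)=c-o(1)$. By the reverse Fatou lemma, the upper limit is positive for some fixed placement. ∎

### S6 | Proof of Theorem 4

*Part 1.* Let $r,\lambda,\theta$ be as in Algorithm 1. Put $m=\lceil\log n\rceil$ and $M=\log^7n$, so that $\theta=M^{-4}$.

**Batches are small.** Choose $O(n)$ squares of side $10\lambda$ in $\overline Q$ so that each set $B(z,3\lambda)\cap Q$ lies in one of them. Each square has expected count $O(\log^6n)$. By (S3) and a binomial tail bound, with probability tending to one, $D(r)$ holds and every square contains at most $M$ sites.

Suppose more than $3m$ sites belong to flat triples contained in a given square. We can then choose $m$ such triples, each containing a site absent from the earlier ones. Every angle of a flat triple has sine at most $\theta$, so the new site is within $\lambda\theta$ of the line through the other two.

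Condition on which sites lie in the square. Given the positions of all other sites, the event just described has probability at most $C\theta$. A union bound over sequences of triples gives probability at most $(CM^3\theta)^m=(C/M)^m=o(1/n)$. We may thus assume that this happens in no square.

A batch with more than $3m$ members would contain $3m+1$ members within a set of diameter at most $60mr\le\lambda$. Their flat triples would all lie in one square. Hence every batch has at most $3m$ members and diameter at most $60mr$.

**The construction succeeds.** In step 3, at most $3mM$ directions each exclude a set of $\psi$ of measure $O(\theta)$. The other requirement excludes a null set, so a choice exists.

An equilateral triangle of side $4r$ contains a disc of radius $r$. On $D(r)$, the edges in step 4 therefore exist and have length at most $4r$. Edges from different batches are then disjoint.

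Within a batch we use the following result of Bonichon et al. (2010): if no two points of a finite set lie on a line parallel to a cone boundary, applying step 4 at every point with a common $\psi$ gives a noncrossing graph. So the inserted edges do not cross each other, and step 5 can be carried out.

**Angles are bounded.** By Lemma S1, the Delaunay triangles destroyed by a batch lie within $6r$ of it. Their unions are disjoint for different batches. Each new triangle lies in one such union, so its diameter is at most $(60m+12)r\le\lambda$.

Let $v$ be a site farther than $20r$ from $\partial Q$. The triangles of $\mathcal G^*$ at $v$ surround it and have diameter at most $\lambda$. If $v$ is unmarked, none of them is flat. If $v$ is marked, its three inserted edges leave gaps of at most $\pi-2\theta$. In both cases, every angle at $v$ is at most $\pi-\theta$. For every unit vector $e$, there is therefore a neighbor $v'$ with

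$$|v'-v|\le\lambda,\qquad\langle v'-v,e\rangle\ge|v'-v|\sin(\theta/2). \tag{S6}$$

**Clusters are connected.** Glue the functions $\varphi(x)-y$ and the constants $\pm1$ by a smooth partition of unity. This gives a $C^{1,\alpha}$ function $\chi$ with $\Omega=\{\chi>0\}$, $\Gamma=\{\chi=0\}$, and $\nabla\chi\ne0$ on $\Gamma$. For small $\varepsilon>0$, the set $\{0<\chi<\varepsilon\}\cap Q$ stays away from $\partial Q$, and $|\nabla\chi|\ge c$ on it.

At a site $v$ in this set, apply (S6) in the direction of $\nabla\chi(v)$. For large $n$,

$$\chi(v')-\chi(v)\ge|v'-v|\{c\sin(\theta/2)-C\lambda^\alpha\}>0.$$

Repeating this step joins every site of $\Omega$, within $\Omega$, to a site with $\chi\ge\varepsilon$.

The latter sites lie in $\Omega^{\delta_1}$ for some fixed $\delta_1>0$. By Lemma S1, they are joined by Delaunay paths with vertices in $\Omega^{\delta_1'}$. If an edge of such a path was deleted, replace it by a path through the vertices of the new triangles that it crosses. These vertices are within $2\lambda$ of $\Omega^{\delta_1'}$, so they lie in $\Omega$ for large $n$. This proves part 1.

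*Part 2.* Take $\delta$ as in Section S1. Choose the fixed $\eta$ there small enough that, on $D(\eta)$, every sector at a site within $\delta$ of $\Gamma$ contains another site at distance less than $\delta$.

Let $v\in\Omega$ be a site with $d=\operatorname{dist}(v,\Gamma)<\delta$, and work in a chart containing $B(z_0,r_0)$, where $z_0$ is a nearest boundary point. The open cone $\{(x,y):y<-L|x|\}$ has angle $2\arctan(1/L)>4\pi/\nu$, so it contains a whole sector. Let $v'$ be the neighbor of $v$ in that sector.

Translation by $v'-v$ carries the closed disc of radius $d$ about $v$ strictly below the graph of $\varphi$. Hence $v'\in\Omega$ and $\operatorname{dist}(v',\Gamma)>d$. Repeating this step reaches $\Omega^\delta$, whose sites are connected within $\Omega$ by Lemma S1. Thus $F_n(\mathcal G^{(\nu)})=0$ on $D(\eta)$, and (S3) completes the proof. ∎
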